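# When is the minor principal component the more sensitive one? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change detection by PCA requires a choice of projections to monitor. For bivariate normal data, Tveten (2019a) ranked the two projections by their Hellinger sensitivity under four kinds of change. We derive all four results from one sign rule, whose proof takes a few lines and needs no division into parameter regions. The rule covers every change in the covariance matrix and identifies all ties. It also corrects the condition for a change in the mean.

## 1 Introduction

Principal component analysis (PCA) is a standard tool for monitoring multivariate data, and the directions of small variance have long had a role in it. Jackson and Mudholkar (1979) base control procedures on the PCA residuals, and Lakhina, Crovella and Diot (2004) use the residuals to find anomalies in network traffic. Kuncheva and Faithfull (2014) argue from a two-dimensional example that the least varying projections are also the ones to keep for change detection.

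Tveten (2019a,b) makes this precise for bivariate normal data. The minor projection is the more sensitive one when a single mean changes, when a single variance increases, and under most changes in correlation. When a single variance decreases, the principal projection is the more sensitive one, apart from a region where the absolute correlation exceeds $\sqrt3/2$. Tveten and Glad (2019) build a monitoring method on these results, and Bette, Schreckenberg and Guhr (2022) extend the accompanying simulations to non-stationary systems. Our goal is to simplify Tveten's proof, which is the only one we know of.

That proof reduces a change in covariance to a comparison of $|\log r_1|$ and $|\log r_2|$, where $r_j$ is the factor by which the variance of projection $j$ changes. It then removes the absolute values separately for each kind of change. A change in one variance takes three parameter regions, the last of which is subdivided by the roots of a quartic. A change in correlation takes two more regions.

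Our treatment differs in two ways. First, we never determine whether a projected variance goes up or down. We use only the identity

$$
\Big(r_2+\frac1{r_2}\Big)-\Big(r_1+\frac1{r_1}\Big)=\frac{(r_2-r_1)(r_1r_2-1)}{r_1r_2}. \tag{1}
$$

This identity occurs in the proof of Lemma 5 of Tveten (2019a), but it is applied there to ratios arranged to exceed 1, and the factor $r_1r_2-1$ is dropped. Our observation is that this factor should be kept. Its sign carries all the information that the case analysis has to recover, and both factors are simple in the parameters of the data.

Second, we compute the two factors once, before specializing the change. Each of the four results is then a substitution.

Section 2 fixes the notation, Section 3 states the bivariate results, and Section 4 gives a brief application in higher dimensions. All proofs are in Appendix A.

## 2 Problem formulation

We work in the model of Tveten (2019a). An observation $\mathbf x\in\mathbb R^D$ has distribution $N(\mathbf 0,\boldsymbol\Sigma_0)$ before the change, where $\boldsymbol\Sigma_0$ is a correlation matrix, and $N(\boldsymbol\mu,\boldsymbol\Sigma_1)$ after it. Both matrices are positive definite. For $D=2$, write $\boldsymbol\mu=(\mu_1,\mu_2)^\top$ and

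$$
\boldsymbol\Sigma_0=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad
\boldsymbol\Sigma_1=\begin{pmatrix}a_{11}^2&a_{11}a_{22}a_{12}\rho\\ a_{11}a_{22}a_{12}\rho&a_{22}^2\end{pmatrix}.
$$

Throughout, $0<|\rho|<1$, $a_{11},a_{22}>0$ and $|a_{12}\rho|<1$. We put $\varepsilon=\operatorname{sgn}\rho$.

Let $\mathbf v_1,\dots,\mathbf v_D$ be orthonormal eigenvectors of $\boldsymbol\Sigma_0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and let $y_j=\mathbf v_j^\top\mathbf x$. When $D=2$, we call $y_1$ the *principal projection* and $y_2$ the *minor projection*.

The Hellinger distance between densities $p$ and $q$ is given by $H^2=1-\int\sqrt{pq}$. For $N(\xi_1,\sigma_1^2)$ and $N(\xi_2,\sigma_2^2)$, it has the standard form

$$
H^2=1-\sqrt{\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}}\,\exp\Big\{-\frac{(\xi_1-\xi_2)^2}{4(\sigma_1^2+\sigma_2^2)}\Big\}. \tag{2}
$$

**Definition 1** (Tveten, 2019a). The *sensitivity* $H_j$ of $y_j$ is the Hellinger distance between its pre-change distribution $N(0,\lambda_j)$ and its post-change distribution $N(\mathbf v_j^\top\boldsymbol\mu,\ \mathbf v_j^\top\boldsymbol\Sigma_1\mathbf v_j)$.

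**Remark.** Kuncheva and Faithfull (2014) use the Bhattacharyya distance $-\log(1-H^2)$. It is strictly increasing in $H$, so every comparison below holds for it too.

## 3 Bivariate results

The ranking depends on the change through two second moments. With expectations taken after the change, set

$$
s=\tfrac12E[x_1^2+x_2^2],\qquad c=\varepsilon E[x_1x_2],
$$

and

$$
A=|\rho|s-c,\qquad B=(s^2-1)-(c^2-\rho^2).
$$

**Theorem (sign rule).** *If only the mean changes, $H_2-H_1$ has the sign of $A$. If only the covariance matrix changes, $H_2-H_1$ has the sign of $AB$.*

Here and below, the sign may be zero. The next four propositions are those of Tveten (2019a), with the same numbers. The first is corrected, as explained at the end of this section, and the last two are completed with their cases of equality.

For a change in the mean, the direction of the shift decides the ranking.

**Proposition 1.** *Suppose $\boldsymbol\Sigma_1=\boldsymbol\Sigma_0$ and $\boldsymbol\mu\neq\mathbf 0$. Then $H_2-H_1$ has the sign of*

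$$
(\mu_1-\mu_2)^2-\mu_1\mu_2\,(2/\rho-2).
$$

*In particular,*

- (i) *$H_2>H_1$ if exactly one mean changes;*
- (ii) *$H_2>H_1$ if $\mu_2=-\varepsilon\mu_1$;*
- (iii) *$H_2<H_1$ if $\mu_2=\varepsilon\mu_1$.*

A common rescaling of the two coordinates gives a tie.

**Proposition 2.** *Suppose $\boldsymbol\mu=\mathbf 0$, $a_{12}=1$ and $a_{11}=a_{22}=a$. Then $H_2=H_1$.*

When one coordinate is rescaled, increases and decreases behave differently, but one expression describes both.

**Proposition 3.** *Suppose $\boldsymbol\mu=\mathbf 0$, $a_{12}=1$ and $\{a_{11},a_{22}\}=\{1,a\}$ with $a\ne1$. Then $H_2-H_1$ has the sign of*

$$
(a^2-1)(a^2+3-4\rho^2).
$$

*In particular,*

- (i) *if $a>1$, then $H_2>H_1$;*
- (ii) *if $a<1$, then $H_2>H_1$ exactly when $|\rho|>\sqrt3/2$ and $a<\sqrt{4\rho^2-3}$. There is a tie when $a^2=4\rho^2-3$, and $H_2<H_1$ otherwise.*

A change in correlation favours the minor projection unless the correlation reverses its sign without losing strength.

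**Proposition 4.** *Suppose $\boldsymbol\mu=\mathbf 0$, $a_{11}=a_{22}=1$ and $a_{12}=a\neq1$. Then $H_2-H_1$ has the sign of $1+a$. In particular, $H_2>H_1$ whenever $a>-1$.*

**Remarks.** (i) The two factors have a direct meaning for a change in covariance. Take $\rho>0$ and replace both variances in $\boldsymbol\Sigma_1$ by their average. The resulting matrix has correlation $c/s$ and determinant $s^2-c^2$. Relative to $\boldsymbol\Sigma_0$, the correlation has fallen when $A>0$, and the determinant has risen when $B>0$. So the minor projection is the more sensitive one exactly when these two quantities move in opposite directions.

(ii) Proposition 1 of Tveten (2019a) gives the condition for $H_2>H_1$ as $(\mu_1-\mu_2)^2>\mu_1\mu_2(4/|\rho|-2)$, and states (ii) and (iii) without $\varepsilon$. Two corrections are necessary.

- The constant 4 should be 2. For $\rho=1/2$ and $\boldsymbol\mu=(4,1)^\top$, the values of $(\mathbf v_j^\top\boldsymbol\mu)^2/\lambda_j$ are $25/3$ and $9$. Thus $H_2>H_1$, although the stated condition reads $9>24$.
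- The sign of $\rho$ matters. For $\rho=-1/2$ and $\boldsymbol\mu=(1,1)^\top$, the shift is orthogonal to the principal axis. Thus $H_1=0<H_2$, although $\mu_1=\mu_2$.

For $\rho>0$, our condition is equivalent to $(1+\rho)(\mu_1-\mu_2)^2>(1-\rho)(\mu_1+\mu_2)^2$, which Tveten derives correctly before a slip in the expansion. Our argument for the mean is essentially his. These comments concern the arXiv version. We have not checked the text of the journal version (Tveten, 2019b), where the statement may have been amended.

## 4 Exploring higher dimensions

Identity (1) compares any two projections in any dimension. As an illustration, which is not needed for the results above, we extend Proposition 4.

**Proposition 5.** *Suppose $\boldsymbol\mu=\mathbf 0$ and all correlations are multiplied by $a\neq1$, so that $\boldsymbol\Sigma_1=a\boldsymbol\Sigma_0+(1-a)\mathbf I$. If $\lambda_j>\lambda_k$, then $H_k-H_j$ has the sign of*

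$$
1-\lambda_j\lambda_k+a(\lambda_j-1)(1-\lambda_k).
$$

When the correlations vanish ($a=0$), the less varying projection is therefore the more sensitive one exactly when $\lambda_j\lambda_k<1$. This is automatic for $D=2$, where the product is $1-\rho^2$. It can fail for larger $D$. With $D=4$ and all pre-change correlations equal to $1/3$, the eigenvalues are $2,\frac23,\frac23,\frac23$, and $y_1$ is the most sensitive projection.

## 5 Concluding remarks

The bivariate ranking under a change in covariance is governed by the difference and the product of two variance ratios. Keeping both removes the case analysis and explains the exceptional region in Proposition 3: there the determinant $s^2-c^2$ rises although a variance has fallen. Like Tveten's propositions, the sign rule does not treat simultaneous changes in the mean and the covariance matrix.

## A Appendix: Proofs

*Proof of the sign rule.* The projections are $(x_1\pm\varepsilon x_2)/\sqrt2$, with the upper sign for $y_1$. Their second moments are $1\pm|\rho|$ before the change and $s\pm c$ after it. The positive ratios

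$$
r_1=\frac{s+c}{1+|\rho|},\qquad r_2=\frac{s-c}{1-|\rho|}
$$

satisfy

$$
r_2-r_1=\frac{2A}{1-\rho^2},\qquad r_1r_2-1=\frac{B}{1-\rho^2}. \tag{3}
$$

If only the mean changes, then $r_j=1+(\mathbf v_j^\top\boldsymbol\mu)^2/\lambda_j$, and (2) gives $H_j^2=1-e^{-(r_j-1)/8}$. This is strictly increasing in $r_j$, so by (3), $H_2-H_1$ has the sign of $A$.

If only the covariance matrix changes, then $r_j$ is a ratio of variances, and (2) gives

$$
(1-H_j^2)^4=\frac{4}{2+r_j+1/r_j}. \tag{4}
$$

So $H_j$ is strictly increasing in $r_j+1/r_j$. By (1) and (3), $H_2-H_1$ has the sign of $AB$. ∎

The four propositions follow by substitution.

*Proof of Proposition 1.* Here $s=1+(\mu_1^2+\mu_2^2)/2$ and $c=|\rho|+\varepsilon\mu_1\mu_2$. Hence $2A/|\rho|=\mu_1^2+\mu_2^2-2\mu_1\mu_2/\rho$, which is the stated expression. In (i), (ii) and (iii) it equals $\mu_1^2+\mu_2^2>0$, $2\mu_1^2(1+1/|\rho|)>0$ and $2\mu_1^2(1-1/|\rho|)<0$, respectively. ∎

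*Proof of Proposition 2.* Here $s=a^2$ and $c=a^2|\rho|$, so $A=0$. ∎

*Proof of Proposition 3.* Here $s=(a^2+1)/2$ and $c=a|\rho|$, so $A=|\rho|(a-1)^2/2>0$ and

$$
4B=(a^2-1)(a^2+3)-4\rho^2(a^2-1)=(a^2-1)(a^2+3-4\rho^2).
$$

Both factors are positive for $a>1$, which gives (i). For $a<1$ the product has the sign of $4\rho^2-3-a^2$, which gives (ii). ∎

*Proof of Proposition 4.* Here $s=1$ and $c=a|\rho|$, so $AB=|\rho|(1-a)\cdot\rho^2(1-a^2)=|\rho|^3(1-a)^2(1+a)$. ∎

This completes the bivariate results. It remains to prove the extension in Section 4.

*Proof of Proposition 5.* The variance ratios are $r_i=a+(1-a)/\lambda_i$, and (4) holds in any dimension. By (1), $H_k-H_j$ has the sign of $(r_k-r_j)(r_jr_k-1)$. The claim follows on multiplying the identities

$$
\begin{aligned}
\lambda_j\lambda_k(r_k-r_j)&=(1-a)(\lambda_j-\lambda_k),\\
\lambda_j\lambda_k(r_jr_k-1)&=(1-a)\big[1-\lambda_j\lambda_k+a(\lambda_j-1)(1-\lambda_k)\big],
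\end{aligned}
$$

since $(1-a)^2(\lambda_j-\lambda_k)>0$. ∎
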